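# Count-Min: The Hash Independence Needed to Read Error Bounds from the Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

Ting showed that the counters of a Count-Min sketch yield confidence intervals far shorter than the classical Markov bound. His argument treats the hash functions as fully random, while the sketch is usually specified with pairwise independent ones. Can any analysis of the counters achieve a similar improvement under the usual assumption? If not, how much independence does it take?

We answer these questions for procedures that see the counters and the query's positions, and that must be valid for all data and all $t$-wise independent families. Our lower bounds apply, at even widths, to every data set with a long tail of small counts. For $t=2$, large width and a sufficiently frequent query, the expected length is essentially at least $r/(r+1)$ times the Markov bound for that tail, where $r$ is the depth. This constant is sharp for small failure probability $\alpha$. At the standard depth $r=\lceil\ln(1/\alpha)\rceil$, the length remains of the order of that bound for $t=3$. At the same depth, $t=4$ gives intervals of the order of the $\ell_2$ tail bound for all data, once the width exceeds a constant.

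The main tool is a forgery. A 3-wise independent hash function can reproduce a fully random sketch, counter for counter, from data in which the query has a different count.

## 1 Introduction

A Count-Min sketch of depth $r$ and width $k$ overestimates a count by at most $\alpha^{-1/r}n_{tot}/k$ with probability at least $1-\alpha$, where $n_{tot}$ is the total count [7]. This guarantee needs only pairwise independent hashing. It can also be very pessimistic. If $\lambda k$ items each occur once and are hashed at random, the bound has order $\lambda$, although the counters fluctuate by only $\sqrt\lambda$.

Ting [17] closed this gap by treating the counters that do not hold the query as a sample from the error distribution. His intervals have length $O(\sqrt\lambda)$ in the example above. Their validity rests on the query's error being exchangeable with the other counters, as it is under fully random hashing.

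A natural improvement would be to obtain such intervals under the assumption for which the sketch was designed. We show that this is impossible, and we determine the least independence that suffices.

- **Pairwise independence (Theorem 5).** Suppose a long tail of small counts contributes $\lambda$ per counter, the width is large and even, and the query has count at least $\alpha^{-1/r}\lambda$. Every valid interval then has expected length at least $(1-o(1))\frac r{r+1}(\alpha^{-1/r}-\alpha)\lambda$. A randomized Markov bound nearly attains this when the tail carries almost all the mass.
- **Three-wise independence (Theorem 4).** For long-tailed data, even width, small $\alpha$ and $r=O(\log(1/\alpha))$, the length is still $\Omega(\lambda)$, whatever the query's count.
- **Four-wise independence (Theorem 7).** A widened empirical quantile interval is valid for all data. For $r\ge\ln(1/\alpha)$ and $k$ above a constant, its length has the order of the Count sketch's $\ell_2$ tail guarantee. This is $O(\sqrt\lambda)$ in the example.

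The lower bounds hold on each long-tailed data set, even when the hash functions actually used are fully random. A procedure pays this price for being valid under the weaker assumption.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 builds the forgery, which Section 5 turns into lower bounds. Section 6 gives the four-wise procedure. Section 7 shows that the bootstrap intervals fail for two standard hash families, and Section 8 treats shallow sketches.

## 2 Count-Min

The data is a finitely supported vector $\mathbf n$ of non-negative integer counts, indexed by an unbounded universe of items. Row $a\le r$ uses a hash function $h^{(a)}$ into $k$ buckets and stores
$$V^{(a)}_j=\sum_{y:\,h^{(a)}(y)=j}n_y .$$
The rows are drawn independently from one family. The family is $t$-wise independent if the values at any $t$ distinct items are independent and uniform.

Fix a query $x$. We drop the superscript when discussing one row.

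| Symbol | Meaning |
|---|---|
| $J$ | The query's bucket $h(x)$ |
| $\mathbf 1$, $\mathbf 1_J$ | All-ones vector, indicator of bucket $J$ |
| $\epsilon$ | Error vector $V-n_x\mathbf 1_J$ |
| $S$, $\lambda$ | A set of items and its load $\sum_{y\in S}n_y/k$ |
| $\mathbf n_{tail(m)}$ | The counts other than $n_x$, without the largest $\lfloor m\rfloor$ |

### 2.1 Valid error bounds

A *procedure* maps the counters, the positions $h^{(1)}(x),\dots,h^{(r)}(x)$ and independent coins to a set $R$ of integers. We write $|R|$ for its size and call its diameter its length. It is **$t$-valid** if $P(n_x\in R)\ge1-\alpha$ for every $\mathbf n$ and every $t$-wise independent family.

Ting's two-sided bootstrap interval is a procedure in this sense. Let $T$ be a statistic of $r$ values that commutes with translation, such as the minimum or the median. Let $u_q$ be the $q$-quantile of $T$ on $r$ draws from the counters that do not hold $x$. The interval is $[T_x-u_{1-\alpha/2},\,T_x-u_{\alpha/2}]$, where $T_x$ is the value of $T$ on the query's counters.

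### 2.2 Long tails

A set $S$ of items other than $x$ is a **$K$-long tail** if its load is positive and
$$\lambda\ \ge\ K\ln(rk)\max_{y\in S}n_y .$$
The counts outside $S$ are unrestricted, so there may be any number of heavy hitters.

Unit counts form such a tail once there are $Kk\ln(rk)$ of them. For Zipf counts $n_i=\lfloor d/i\rfloor$ with $d=k^2$, fixed $r$ and large $k$, the items of rank above a suitable constant times $k$ form one. Its load is $\Theta((d/k)\log k)$.

## 3 Existing work

**A priori bounds.** The Markov bound and its refinement to the $\ell_1$ tail are due to Cormode and Muthukrishnan [7, 8]. The Count sketch has an $\ell_2$ tail guarantee [5], which Minton and Price sharpened under full randomness [11]. These refinements involve unknown norms of the data, so they do not directly give an interval to report. Aamand, Indyk and Vakilian prove lower bounds on Zipf data for the standard estimators [1]. Our bounds concern all procedures of Section 2.1.

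**Data-driven bounds.** The closest work is [17], and nothing here contradicts it under fully random hashing. The conformal intervals of Sesia and Favaro [15] need no such assumption on the hash. They use exact counts stored outside the sketch and a random query, so they lie outside our model. We know of no earlier lower bound on data-driven Count-Min intervals in terms of hash independence.

**Limited independence.** Independence requirements are known for linear probing and min-wise hashing [6, 12, 13]. From Pătraşcu and Thorup [13] we take the device of matching moments by mixing balanced allocations with rare, very unbalanced ones. The additional difficulty here is that the whole array must keep its law, since a procedure may test it in any way. Bounding an interval's length at one parameter through its coverage at another is standard in statistics [10]. Our upper bound uses the usual variance calculation for second-moment sketches [2, 16] and a truncated form of the fourth moment method [3].

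## 4 Our methods

### 4.1 Forging a count

Fix $\mathbf n$ and a fully random $h$. We say that an integer $\theta\ge0$ can be **$t$-forged with probability $p$** if there are a count vector $\mathbf n'$ with $n'_x=\theta$, a $t$-wise independent $h'$ coupled to $h$, and events $E,G$ such that:

- $P(E)\ge p$, $P(G)\ge1-1/(rk)$, and $E$ is independent of the pair $(h,G)$;
- on $E\cap G$, the two rows have the same counters and $h'(x)=h(x)$.

**Lemma 1.** *If $\theta$ can be $t$-forged with probability $p$, then every $t$-valid procedure, run on $\mathbf n$ with fully random hashing, satisfies*
$$P(\theta\notin R)\le\alpha p^{-r}+1/k .$$

*Proof.* Take $r$ independent copies of the coupling, and run the procedure on both sketches with the same coins. The outputs $R,R'$ agree when every copy of $E$ and $G$ occurs. Hence
$$\alpha\ge P(\theta\notin R')\ge p^r\big(P(\theta\notin R)-1/k\big).\qquad\square$$

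### 4.2 Prescribing the loads

Call a random map $g$ from items to buckets **2-fair** if any two items collide with probability $1/k$. Call it **3-fair** if, in addition, any three items share a bucket with probability $1/k^2$.

These probabilities determine the law of the partition induced on two or three items. So if $\pi$ is an independent uniform permutation of the buckets, then $\pi\circ g$ is pairwise or 3-wise independent, respectively. Since $\pi\circ h$ is still fully random, it suffices to build forgeries with fair maps.

Given a random load vector $M$ with sum $N$, we *deal* $N$ items by choosing a uniform assignment with those loads. Any $i$ given items then all land in bucket $j$ with probability $\mathbb E(M_j)_i/(N)_i$, where $(\cdot)_i$ is the falling factorial.

**Lemma 2.** *Let $k\ge4$ be even and let $s\in\{\pm1\}^k$ have sum zero. Let $\nu\ge2$ be a multiple of $1/2$ with fractional part $z$. There is a random map $g$ on $\nu k$ items with the following properties.*

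1. *For distinct items $y,y',y''$ and every bucket $j$,*
$$P(g(y)=j)=\tfrac1k,\qquad P(g(y)=g(y')=j)=\tfrac1{k^2},\qquad P(g(y)=g(y')=g(y''))=\tfrac1{k^2}.$$
2. *The loads equal $\nu\mathbf 1+zs$ on an event of probability at least $1-1/\nu$. This event is decided by coins whose law does not depend on $s$.*

*Proof.* Put $N=\nu k$ and $v=\nu(1-1/k)N/(N+1)$, so that $\nu/2\le v\le\nu$. Let $Z$ take the values $z,\nu,-\nu$ with respective probabilities
$$\frac{\nu^2-v}{\nu^2-z^2},\qquad\frac{v-z\nu}{2\nu(\nu-z)},\qquad\frac{v+z\nu}{2\nu(\nu+z)} .$$
These are non-negative, sum to one, and give $\mathbb EZ=0$ and $\mathbb EZ^2=v$.

With probability $N^{-2}$, put all items in one uniform bucket. Otherwise deal them with loads $M=\nu\mathbf 1+Zs$, which are non-negative integers.

Each $M_j$ has mean $\nu$ and variance
$$\tfrac1k(1-\tfrac1k)+(1-N^{-2})v=\nu(1-\tfrac1k).$$
The first branch contributes $\nu(1-1/k)(1-2/k)$ to each third central moment. The contributions of the second branch cancel when summed over $j$, because $\sum_js_j^3=0$.

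Thus each mean, each variance and the sum of the third moments agree with those of $\mathrm{Binomial}(N,1/k)$ loads. This gives part 1. The event in part 2 is that the second branch is taken with $Z=z$. Its probability is at least
$$(1-N^{-2})(1-v/\nu^2)=1-N^{-2}-\frac{(1-1/k)(1-1/N)}{\nu}\ge1-\frac1\nu.\qquad\square$$

We call this group of items a *block*. A block with $z=1/2$ writes one prescribed bit into every counter.

### 4.3 Imitating a tail

We now write an entire row in binary. The less significant digits use larger blocks, which keeps the total failure probability small however many digits there are.

**Lemma 3.** *Let $k\ge4$ be even, let $A\ge2$ be an integer, let $0<\eta\le1$, and put $\gamma=\eta/(400A)$. Let $S$ be a $12\gamma^{-2}$-long tail of load $\lambda$, and let $W$ be its vector of counters under $h$. Fix integers $\delta,B$ with $|\delta|\le\gamma\lambda$ and $0\le B\le(1-\eta)\lambda$.*

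*There are new items with fixed counts, and a 3-fair map $g$ on these items and $x$, such that $g(x)=J$ and each new item is uniform given $h$. The counters of the new items equal*
$$W+\delta\mathbf 1_J-B\mathbf 1$$
*on $E\cap G$, for events as in Section 4.1 with $P(E)\ge1-5/A$.*

*Proof.* **Centering.** The target vector has the fixed integer sum $k(\lambda-B)+\delta$. Write this sum as $kF+\rho$ with integers $F$ and $0\le\rho<k$. Since $\gamma\lambda\ge4$,
$$|F-(\lambda-B)|\le\gamma\lambda/2,\qquad F\ge\tfrac34\eta\lambda=300A\gamma\lambda .$$
Add $\rho$ items of count one, hashed independently and uniformly, and let $U$ be their loads.

Let $G$ be the event that $|W_j-\lambda|\le\gamma\lambda$ and $U_j\le\gamma\lambda$ for all $j$. With $b=\max_Sn_y$, Chernoff bounds give
$$P(G^c)\le k\big(2e^{-\gamma^2\lambda/(3b)}+e^{e-1-\gamma\lambda}\big)\le8k(rk)^{-4}\le1/(rk).$$
On $G$ put $D=W+\delta\mathbf 1_J-(B+F)\mathbf 1-U$, and off $G$ put $D=0$. Then $D$ is an integer vector with sum zero and $\|D\|_\infty\le4\gamma\lambda$.

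**Digits.** Choose $L$ with $4\gamma\lambda\le2^L<8\gamma\lambda$. We claim that
$$D=\sum_{i=0}^L2^id_i,\qquad d_i\in\{0,\pm1\}^k,\qquad\sum_jd_{ij}=0 .$$
The odd entries of $D$ are even in number. Let $d_0$ be $+1$ on half of them, $-1$ on the other half, and zero elsewhere. Then $(D-d_0)/2$ has sum zero and entries bounded by $2^{L-1}$ in absolute value. The claim follows by induction, the case $L=0$ being immediate.

Since $k$ is even, each $d_i$ has an even number of zeros. Hence $d_i=(s_i+s_i')/2$ for two sign vectors with sum zero.

**Blocks.** For each $i$ add two blocks of items with count $2^i$, using the sign vectors $s_i,s_i'$ and
$$\nu_i=A(L-i+1)^2+\tfrac12 .$$
If all these blocks have their prescribed loads, they contribute $D+F_0\mathbf 1$, where
$$F_0=\sum_i2\nu_i2^i\le2^{L+1}(12A+1)\le208A\gamma\lambda$$
is a fixed integer. Add a last block of unit counts with $\nu=F-F_0\ge A$ and $z=0$. All blocks use independent coins.

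Let $E$ be the intersection of their events from Lemma 2. It is independent of $(h,U)$, and
$$P(E^c)\le\frac2A\sum_{i\ge1}i^{-2}+\frac1A\le\frac5A .$$
On $E\cap G$ the new counters equal $U+D+F\mathbf 1$, which is the target.

**Fairness.** The query and the $\rho$ unit items are independent and uniform. Conditional on $h$ and their positions, the blocks are independent and satisfy part 1 of Lemma 2. Therefore every pair collides with probability $1/k$.

Now consider a triple that meets some block.

- If the block contains one of the three items, that item is uniform given the other two.
- If it contains two, they both land in the third item's bucket with probability $1/k^2$.
- If it contains all three, Lemma 2 applies directly.

In each case the three items share a bucket with probability $1/k^2$. $\square$

## 5 Lower bounds

In both proofs below, the items outside $S\cup\{x\}$ keep their counts and their values under $h$. Items of count zero are hashed independently. This preserves fairness, since the constructions do not use these values.

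### 5.1 Three-wise independence

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge4$ be even, let $0<\alpha<1$, and put $\kappa=\min\{1,\ln(1/\alpha)/r\}$. Suppose $\mathbf n$ has a $C\kappa^{-2}$-long tail of load $\lambda$. Run any 3-valid procedure on $\mathbf n$ with fully random hashing. Then*
$$P(\theta\in R)\ge1-\sqrt\alpha-1/k$$
*for every integer $\theta\ge0$ with $|\theta-n_x|\le c\kappa\lambda$. In particular, $R$ has length at least $\lfloor c\kappa\lambda\rfloor$ with probability at least $1-2\sqrt\alpha-2/k$.*

*Proof.* Apply Lemma 3 with $A=\lceil20/\kappa\rceil$, $\eta=1$, $B=0$ and $\delta=n_x-\theta$. Here $\gamma\ge\kappa/8400$, which fixes $c$ and $C$.

Replace $S$ by the new items and give $x$ the count $\theta$. On $E\cap G$ the row is unchanged. So $\theta$ can be 3-forged with probability $p=1-5/A$, and
$$p^r\ge e^{-10r/A}\ge e^{-\kappa r/2}\ge\sqrt\alpha .$$
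Lemma 1 gives the first claim. Applying it to $n_x$ and $n_x+\lfloor c\kappa\lambda\rfloor$ gives the second. $\square$

### 5.2 Pairwise independence

Under pairwise independence the forgery can place much more mass in the query's bucket.

**Theorem 5.** *Fix $r$, $\alpha\in(0,1)$ and $\zeta>0$. There is a $K$ such that the following holds for every even $k\ge K$. If $\mathbf n$ has a $K$-long tail of load $\lambda$ and $n_x\ge\alpha^{-1/r}\lambda$, then every 2-valid procedure, run on $\mathbf n$ with fully random hashing, satisfies*
$$\mathbb E|R|\ \ge\ (1-\zeta)\,\frac r{r+1}\,(\alpha^{-1/r}-\alpha)\,\lambda .$$

*Proof.* Write $\Lambda=\alpha^{-1/r}$ and take a small $\eta<1/4$. Set
$$A=\lceil5/\eta\rceil,\quad\gamma=\frac{\eta}{400A},\quad q=\lceil1/\gamma\rceil,\quad w=\Big\lfloor\frac{(1-\eta)\lambda}q\Big\rfloor,\quad B=qw .$$
For large $K$ we have $1\le w\le\gamma\lambda$ and $B\ge(1-2\eta)\lambda$.

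Fix an integer $\Delta\in[-B,(\Lambda-1)\lambda]$, and write $\Delta=(i-q)w+\delta$ with $0\le\delta<w$. Then $0\le i\le2\Lambda q$. Below, $O(1)$ denotes a bound that depends only on $\eta$ and $\Lambda$.

We construct a group of $N=q(k-1)+i$ items of count $w$. With probability
$$p_0=(1-\eta)\,q/\max\{q,i\},$$
deal $i$ of them to bucket $J$ and $q$ to each other bucket. They then contribute $B\mathbf 1+(\Delta-\delta)\mathbf 1_J$.

Otherwise, choose $M_J$ by unbiased random rounding of $(N/k-p_0i)/(1-p_0)$. This number is $O(1)$, and it is non-negative when $k\ge1/\eta$. Overall $\mathbb EM_J=N/k$, so each item of the group collides with $x$ with probability $1/k$.

Two items of the group collide with probability $1/k$ exactly when
$$\mathbb E\sum_j(M_j-N/k)^2=N(1-1/k).\tag{1}$$
We are still free to choose the loads outside $J$ in the second branch. Spreading them as evenly as possible makes the left side of (1) $O(1)$. Putting all these items in one bucket makes it at least $\eta N^2/2$ for large $k$. Since $N\ge k-1$, a mixture of the two choices satisfies (1) when $k$ is large.

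Now add the items of Lemma 3, independently of this group given $J$. They are uniform given $J$, so the union is 2-fair. When both constructions succeed, they contribute $W+\Delta\mathbf 1_J$.

Put $u=1+\Delta/\lambda$. For $\Delta\ge0$ we have $q/i\ge B/(B+\Delta)\ge(1-2\eta)/u$, and for $\Delta<0$ we have $i\le q$. Hence $n_x-\Delta$ can be 2-forged with probability $(1-4\eta)/\max\{1,u\}$. By Lemma 1,
$$P(n_x-\Delta\in R)\ge1-\alpha(1-4\eta)^{-r}\max\{1,u\}^r-1/k .$$
Sum over $\Delta$ and divide by $\lambda$. As $K\to\infty$ and then $\eta\to0$, the resulting lower bound tends to
$$\int_0^\Lambda\big(1-\alpha\max\{1,u\}^r\big)\,du=\frac r{r+1}(\Lambda-\alpha).\qquad\square$$

The randomized Markov inequality [14] nearly attains this constant. Let $\xi$ be uniform on $[0,1]$, and report the integers at most $(\xi/\alpha)^{1/r}n_{tot}/k$ below the smallest of the query's counters. This interval misses $n_x$ with probability at most
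$$\alpha\,(k/n_{tot})^r\;\mathbb E\prod_a\epsilon^{(a)}_{h^{(a)}(x)}\le\alpha .$$
Its expected size is at most $1+\frac r{r+1}\alpha^{-1/r}n_{tot}/k$. When the tail carries almost all the mass, the two bounds differ asymptotically only by the factor $1-\alpha^{1+1/r}$.

## 6 Error bounds from four-wise independence

With one more degree of independence, a row is unlikely to look much quieter than the data warrants. It then suffices to widen an empirical quantile range.

> **Algorithm 1.** Input: an integer $1\le m\le k/4$. Put $\beta=m/k$.
>
> 1. In each row, take the $k-1$ counters that do not hold $x$. Discard the $m$ smallest and the $m$ largest. Let $I$ be the range of the rest and $\ell$ its length.
> 2. The row accepts $\theta$ if $V_J-\theta$ is within $\ell/\sqrt\beta$ of $I$.
> 3. Return the integers accepted by more than half of the rows.

**Lemma 6.** *For every count vector and every 4-wise independent family, a row rejects $n_x$ with probability at most $5000\beta$.*

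The proof is in the appendix.

**Theorem 7.** *Suppose $m=\lfloor\alpha^{2/r}k/20000\rfloor\ge1$. Then Algorithm 1 is 4-valid. For every count vector and every 4-wise independent family, with probability at least $1-2r/k$ its output has length at most*
$$\frac{12}{\beta}\cdot\frac{\|\mathbf n_{tail(m/2)}\|_2}{\sqrt k}.$$
*If $r\ge\ln(1/\alpha)$, then $\beta$ is bounded below by an absolute constant.*

*Proof.* A miss requires at least $r/2$ rows to reject $n_x$. By Lemma 6 this has probability at most $2^r(5000\beta)^{r/2}\le\alpha$.

For any set of items, let $L_j$ be their counters. Put
$$\mu=\sum n_y/k,\qquad\sigma^2=\sum n_y^2/k,\qquad Q=\frac1k\sum_j(L_j-\mu)^2 .$$
Up to an additive constant, $kQ$ equals $2\sum_{y<y'}n_yn_{y'}1[h(y)=h(y')]$. These indicators are uncorrelated under 4-wise independence, so
$$\mathbb EQ=(1-1/k)\sigma^2,\qquad\operatorname{Var}Q\le2\sigma^4/k.\tag{2}$$

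Apply this to the items of $\mathbf n_{tail(m/2)}$. Except with probability $2/k$, we have $Q\le2\sigma^2$. Then at most $m/2$ buckets have $|L_j-\mu|>2\sigma/\sqrt\beta$, and at most $m/2$ contain one of the removed large items.

It follows that $\ell\le4\sigma/\sqrt\beta$, so the row accepts an interval of length at most $12\sigma/\beta$. Any two members of $R$ are accepted by a common row. A union bound over the rows finishes the proof. $\square$

Theorems 4 and 7 give the following separation for fixed $\alpha\le0.05$, depth $r=\lceil\ln(1/\alpha)\rceil$ and large even $k$.

| Data | Every 3-valid procedure | Algorithm 1 |
|---|---|---|
| $\lambda k$ unit counts, $\lambda\ge C\log k$ | $\Omega(\lambda)$ | $O(\sqrt\lambda)$ |
| $n_i=\lfloor d/i\rfloor$, $d=k^2$ | $\Omega((d/k)\log k)$ | $O(d/k)$ |

## 7 Standard hash families

The forged families are artificial, but the bootstrap interval also fails for two textbook families [4]. For the first, it does not help to give the procedure the hash functions themselves.

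**Proposition 8.** *Let $k$ and $s$ be powers of two. Use uniformly random affine maps from $\mathbb F_2^u$ to $\mathbb F_2^{\log_2k}$, where $2^u\ge2sk$. These are 3-wise independent. For every integer $w\ge1$ there are two data sets of total count $swk$ with the following properties.*

1. *On the first, the bootstrap interval has coverage at most $r/s$.*
2. *On the second, any procedure valid for this family, even one given the hash functions, has length at least $w$ with probability at least $(1-1/s)^r-2\alpha$.*

*Proof.* Take a subspace $H$ of size $sk$. The first data set has count $w$ on $x+H$, and the second has count $w$ on another coset.

Each nonzero linear functional on the range annihilates the image of $H$ under the linear part with probability $1/(sk)$. So the linear part maps $H$ onto the range with probability at least $1-1/s$.

If this happens in every row, all counters of both sketches equal $sw$. The bootstrap interval is then $\{0\}$, which proves part 1. On the same event any procedure has identical inputs for the two data sets, whose query counts are $w$ and $0$. Validity on both proves part 2. $\square$

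**Proposition 9.** *Fix $r$, $\alpha$ and an order statistic $T$. For every large $k$ there are a prime $p$ and a data set of unit counts such that, with $h(y)=((ay+b)\bmod p)\bmod k$ and uniform $a,b\in\mathbb F_p$, the two-sided bootstrap interval has coverage $O((\log k)^{-1/3})$.*

The data is a union of arithmetic progressions through the query. A sum of greatest common divisors, of the kind studied by Gál [9], inflates the variance in the query's bucket. The proof is in the appendix.

## 8 Tuning sketch parameters

Ting recommends shallow, wide sketches. In that regime the factor $\alpha^{-2/r}$ in Theorem 7 matters. Some power of $\alpha^{-1/r}$ is unavoidable at every fixed level of independence.

**Theorem 10.** *For each $t$ there is a $c_t>0$ with the following property. Fix $r$, $\alpha$ and $k\ge4$. Let the data consist of $d=\lambda k$ unit counts and a query with $n_x\ge\lambda$. For large $\lambda$, every $t$-valid procedure, run with fully random hashing, satisfies*
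$$\mathbb E|R|\ge\big(c_t\,\alpha^{-1/(tr)}-1\big)\sqrt\lambda .$$

*Proof.* Put $\sigma^2=\lambda(1-1/k)$ and fix an integer $0\le\Delta\le\alpha^{-1/(tr)}\sigma$. Let $P_0=\mathrm{Binomial}(d+\Delta,1/k)$, and let $P_1$ be the law of $\Delta+\mathrm{Binomial}(d,1/k)$. Use the coordinate $z=(i-(d+\Delta)/k)/\sigma$ on the integers $i$.

As $\lambda\to\infty$, the Gram matrix of $1,z,\dots,z^t$ under $P_0$ restricted to $|z|\le1$ tends to the corresponding Gaussian matrix, which is nonsingular. The first $t$ moments of $z$ under $P_1$ are $O_t((1+\Delta/\sigma)^t)$. So there is a polynomial $f$ of degree at most $t$ such that the signed measure $f(z)1[|z|\le1]P_0$ has the same moments of orders $0,\dots,t$ as $P_1$, and
$$\max_{|z|\le1}|f(z)|\le C_t(1+\Delta/\sigma)^t=:1/p .$$
Therefore
$$pP_1+\big(1-pf(z)1[|z|\le1]\big)P_0$$
is a probability law with the first $t$ moments of $P_0$.

Take $d+\Delta$ unit items. Send a uniform subset, with size drawn from this law, to bucket $J$. Send the rest independently and uniformly to the other buckets. Given $J$, any $t$ items are independent and uniform. On the branch $P_1$, giving $x$ the count $n_x-\Delta$ reproduces the law of the original row exactly.

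Thus $n_x-\Delta$ can be $t$-forged with probability $p$. By Lemma 1 it lies in $R$ with probability at least $1/4$ whenever $C_t(1+\Delta/\sigma)^t\le(2\alpha)^{-1/r}$. Summing over these $\Delta$ gives the result. $\square$

## 9 Discussion

**Accuracy and certification.** Three-wise independence already gives the query's error the same variance as full randomness. Theorem 4 says that the counters cannot certify this accuracy. The forged data has large items, but with good probability they are spread evenly enough to escape notice. The variance bound (2) prevents this at $t=4$.

**Limitations.** Theorems 4, 5 and 10 concern procedures that must work for every family of the stated independence. A particular family may allow more. The constants in Theorems 4 and 7 are far from practical, and we report no experiments. For $t=4$ and unit counts, the correct power of $1/\alpha$ lies between $1/(4r)$ and $2/r$, and we do not determine it.

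## 10 Conclusion

Under pairwise independence, the counters of a long-tailed data set justify essentially nothing better than a randomized Markov bound for a frequent query. At the standard depth, three-wise independence gains at most a constant factor over the Markov bound for the tail. Four-wise independence supports data-driven intervals at the $\ell_2$ tail scale for all data.

## A Proofs

### Proof of Lemma 6

We may assume $\beta<1/5000$, so $k>5000$. Let $H$ consist of the $8m$ items other than $x$ with the largest counts, including items of count zero if needed. Let $\tau$ be the smallest count in $H$.

Define $L_j,\mu,\sigma,Q$ as in (2) for the items outside $H\cup\{x\}$, and put $Y_j=L_j-\mu$. Three-wise independence gives
$$\mathbb EY_j^2\le\sigma^2,\qquad\mathbb EY_{h(y)}^2\le\sigma^2\quad\text{for }y\in H\cup\{x\}.\tag{3}$$
So, except with probability $8\beta+4\beta$, no item of $H$ lands in $J$ and $|\epsilon_J-\mu|\le\sigma/(2\sqrt\beta)$. The row then accepts $n_x$ provided that
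$$\ell\ge\sigma\qquad\text{and}\qquad\operatorname{dist}(\mu,I)\le\ell.\tag{4}$$

It remains to bound the probability that (4) fails. At most $2m+1\le3m$ of the errors $\epsilon_j$ lie outside $I$. If $\sigma=0$, then at least $k-8m>3m$ errors equal $\mu=0$, and (4) holds. Assume from now on that $\sigma>0$.

**Case 1: $\sigma^2\ge88\beta\tau^2$.** Fix $j$ and write $\xi_y=1[h(y)=j]-1/k$. With sums over the items outside $H\cup\{x\}$, put
$$D_j=\sum_{h(y)=j}n_y^2,\qquad O_j=\sum_{y\ne y'}n_yn_{y'}\xi_y\xi_{y'} .$$
Then $Y_j^2\le D_j+\sigma^2/k+O_j$, and 4-wise independence gives $\mathbb EO_j^2\le2\sigma^4$. Since every count in these sums is at most $\tau$,
$$(D_j-\tau^2)_+^2\le D_j^2-\sum_{h(y)=j}n_y^4 .$$
The right side has mean at most $\sigma^4$. By the triangle inequality in $L^2$, the variable $Z_j=(Y_j^2-\tau^2)_+$ satisfies
$$\mathbb EZ_j^2\le(1+\sqrt2+1/k)^2\sigma^4\le6\sigma^4 .$$

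By (2), Chebyshev's inequality and Markov's inequality, except with probability $50/k+4224\beta\le4274\beta$ we have
$$Q\ge\tfrac34\sigma^2\qquad\text{and}\qquad11\beta\cdot\frac1k\sum_jZ_j^2\le\frac{\sigma^4}{64}.$$

Let $\mathcal B$ be the set of buckets that contain an item of $H$ or have $\epsilon_j\notin I$. Then $|\mathcal B|\le11\beta k$, and Cauchy–Schwarz gives
$$\frac1k\sum_{j\in\mathcal B}Y_j^2\le11\beta\tau^2+\frac{\sigma^2}8\le\frac{\sigma^2}4 .$$
The average of $Y_j^2$ outside $\mathcal B$ is therefore at least $\sigma^2/2$. Because $\sum_jY_j=0$, a second use of Cauchy–Schwarz bounds the average of $Y_j$ outside $\mathcal B$ by $\sqrt{11\beta}\,\sigma\le\sigma/2$ in absolute value.

Outside $\mathcal B$ we have $\epsilon_j=\mu+Y_j\in I$. These values have variance at least $\sigma^2/4$, so $\ell\ge\sigma$. Their mean lies in $I$ and is within $\sigma/2$ of $\mu$. This proves (4).

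**Case 2: $\sigma^2<88\beta\tau^2$.** Call $y\in H$ *visible* if no other item of $H$ shares its bucket and $|Y_{h(y)}|\le\tau/3$. Call a bucket $j$ *quiet* if it contains no item of $H$ and $|Y_j|\le\tau/3$.

By (3), a given item or bucket lacks its property with probability at most $8\beta+9\sigma^2/\tau^2\le800\beta$. By Markov's inequality, except with probability $3200\beta$ there are at least $4m$ visible items and at least $k/2$ quiet buckets.

Both numbers exceed $3m$. So $I$ contains a value of at least $\mu+2\tau/3$ and a value within $\tau/3$ of $\mu$. Hence $\ell\ge\tau/3\ge\sigma$ and $\operatorname{dist}(\mu,I)\le\tau/3$, which proves (4).

In either case the total failure probability is below $5000\beta$. $\square$

### Proof of Proposition 9

Let $x=0$. Take the items $js_i$ for $1\le j\le k$ and $1\le i\le q$, where the $s_i$ are independent and uniform in $\mathbb F_p$. We let $p\to\infty$ and then $q\to\infty$. The items are distinct and nonzero with probability tending to one. It therefore suffices to bound the coverage averaged over the $s_i$.

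If $v=kz\bmod p$ with $0\le z<p$, then $v\equiv-p\lfloor kz/p\rfloor\pmod k$. Up to a fixed relabelling of the buckets, the hash is thus
$$h(y)=\lfloor k\{(a'y+b')/p\}\rfloor$$
with uniform $a',b'$, where braces denote the fractional part. As $p\to\infty$, one row converges to the following model. The item $js_i$ goes to bucket $\lfloor k\{\psi+j\theta_i\}\rfloor$ and $x$ goes to $\lfloor k\psi\rfloor$, where $\psi,\theta_1,\dots,\theta_q$ are independent and uniform on $[0,1)$.

Given $\psi$, the query's error is a sum of $q$ independent copies of
$$X=\#\{j\le k:\ \{\psi+j\theta\}\text{ lies in the bucket of }\psi\},$$
which has mean one. The bucket extends at least $1/(2k)$ to one side of $\psi$. For $g=\gcd(j,j')$, the point $\{g\theta\}$ is uniform. So both $j$ and $j'$ are counted with probability at least $g/(2k\max\{j,j'\})$. With Euler's function $\varphi$, this gives
$$\mathbb E(X^2\mid\psi)\ge\frac1{2k}\sum_{j,j'\le k}\frac{\gcd(j,j')}{\max\{j,j'\}}\ge\frac1{2k}\sum_{g\le k}\ \sum_{l\le k/g}\frac{\varphi(l)}l=\Omega(\log k).$$

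Let $\mathcal W=[q-K\sqrt q,\,q+K\sqrt q]$. By the central limit theorem, for large $q$ the query's error in a given row lies in $\mathcal W$ with probability $O(K/\sqrt{\log k})$. An order statistic equals one of its arguments. So $T$ of the query's errors lies in $\mathcal W$ with probability $O(rK/\sqrt{\log k})$.

On the other hand, the model is pairwise independent, so the error in each fixed bucket has mean $q$ and variance at most $q$. Except with probability $O(r/(\alpha K^2))$, less than an $\alpha/(2r)$ fraction of the counters used by the bootstrap lie outside $\mathcal W$. In that case both bootstrap quantiles lie in $\mathcal W$, and coverage requires $T$ of the query's errors to lie there too.

The coverage is therefore $O(K/\sqrt{\log k}+K^{-2})$. Taking $K=(\log k)^{1/6}$ completes the proof. $\square$
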